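# Learning Conjugating Homeomorphisms at the Minimax Rate for Data-Driven Bifurcation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bifurcation can be detected from data by trying to learn a homeomorphism that carries an unknown system to a linear reference. The existing generalization bound for this task contains an approximation error of unknown size and a sampling error of order $M^{-1/2}$, where $M$ is the number of orbits. We learn a certified homeomorphism by convex programming and bound its worst-case residual by $M^{-s\theta/n}$, up to logarithms, with no additive error. Here $n$ is the dimension, $s$ is the smoothness of the flow, and $\theta$ is an explicit ratio of Lyapunov exponents of the system and the reference. The bound covers every hyperbolic sink and every $C^1$-linearizable saddle, and we prove that its exponent is minimax optimal. A converse bound turns the learner into a consistent bifurcation test.

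## 1. Introduction

A nonlinear system bifurcates when a change of parameter destroys its conjugacy to the system at a reference parameter. When only simulated orbits are available, it is natural to test for bifurcation by learning the conjugacy. Tang (2023) proposed to fit a polynomial map $h_*$ of degree $d$ that carries the data to a linear reference $\dot y=Ay$, using least squares with a ridge penalty $\beta$ and a log-determinant barrier. His main result, Theorem 6, bounds the mean-square generalization loss by

$$
\Big[\epsilon_d^2+O(M^{-1/2})+\beta\|\Theta_\circ\|_{\mathrm F}^2\Big]\,\mathbb E|\det Dh_*|+O(M^{-1/2}). \tag{1}
$$

Here $\epsilon_d^2$ is the least loss among polynomials with $|\det Dh|\ge1$, and $\Theta_\circ$ is the coefficient matrix attaining it.

However, no rate is given for $\epsilon_d$, invertibility is imposed only at the sample points, and (1) does not say that the loss is large after a bifurcation. We will also see that the loss of the barrier estimator can stay above a fixed constant, at every degree, when there is no bifurcation. We therefore keep the data and the reference, change the estimator, and prove the following.

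- **A vanishing loss** (Theorem 1). The learned map is a bi-Lipschitz homeomorphism with $|\det Dh|\ge1$ almost everywhere. In the absence of bifurcation (Assumption 2), the loss bounded in (1) is at most $M^{-2s\theta/n}$ up to logarithms, even when the mean over initial states is replaced by a supremum. For a smooth system, any power of $1/M$ can be reached by taking $s$ large. The spectra of the system and the reference need not agree.
- **A converse** (Theorem 2). After a bifurcation, the worst-case residual is bounded below in terms of the size of the invariant set that has appeared.
- **Optimality** (Theorem 3). No learner improves the exponent $s\theta/n$ of the worst-case residual.

This work is related to the matching of systems through Koopman eigenfunctions (Bollt et al., 2018) and to data-driven conjugacy scores (Dłotko et al., 2023; Godara et al., 2026). We know of no finite-sample rate for the present problem beyond (1). Liu et al. (2023) showed that exact and learned linear immersions collapse distinct limit sets, and Theorem 2 is a quantitative relative of that result. The spiral and power maps of Section 3.2 are truncations of classical conjugacies between linear flows, whose Hölder regularity is known to depend on ratios of Lyapunov exponents (Berger and Wynne, 2020, 2025). The lower bound uses three standard devices: random bump perturbations, Steinhaus's difference-set argument, and the Borsuk–Ulam theorem as applied to widths. Our contribution is the sharp statistical rate and a learner that attains it.

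## 2. Preliminaries and Problem Settings

At the parameter value under test, write the system as $\dot x=f(x)$ on $\mathbb R^n$, with $f$ smooth and complete. Let $S^t$ be its flow and $F=S^\tau$ the sampling map. The reference matrix $A$ is *hyperbolic*, meaning that it has no eigenvalue on the imaginary axis. This is weaker than the nonresonance condition of Tang (2023). For any matrix $B$ we write $\bar B=e^{B\tau}$. The data are the noiseless orbits

$$x_k^{(i)}=F^k(x_0^{(i)}),\qquad 1\le i\le M,\quad 0\le k\le P.$$

We write $|\cdot|$ for the Euclidean norm and $\mathbb B_r$ for the closed ball of radius $r$ about $0$. The positive constants $C$ and $c$ do not depend on $M$ or on the confidence level $\delta$.

**Assumption 1.** The sets $\mathcal X\subseteq\Omega$ are known, compact and convex, with nonempty interior, and $F^k(\mathcal X)\subseteq\Omega$ for $0\le k\le P$. The initial states are independent, with a density $\rho$ on $\mathcal X$ lying between two known positive constants. For an integer $s\ge1$, the derivatives of $F^0,\dots,F^P$ up to order $s$ have a known bound on $\mathcal X$.

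A small residual means nothing if $h$ may shrink the state space, so we use the following normalization.

**Definition 1.** A continuous map $h:\Omega\to\mathbb R^n$ is *expanding* if $|h(x)-h(x')|\ge|x-x'|$ for all $x,x'\in\Omega$. The set of expanding maps is denoted by $\mathcal H$.

An expanding map is a homeomorphism onto its image, and $|\det Dh|\ge1$ wherever it is differentiable. With $E_k(x)=h(F^kx)-\bar Ah(F^{k-1}x)$, define

$$
R(h)=\mathbb E_{x\sim\rho}\Big[\frac1P\sum_{k=1}^P|E_k(x)|^2\Big],\qquad
L(h)=\max_{1\le k\le P}\ \sup_{x\in\mathcal X}|E_k(x)|.
$$

The loss in (1) is $R$, and $R\le L^2$.

**Problem 1.** Learn $\hat h\in\mathcal H$ with $L(\hat h)$ as small as possible, together with a computable upper bound on $L(\hat h)$.

The absence of bifurcation is used in the following form.

**Assumption 2.** There are a hyperbolic matrix $B$, with as many stable eigenvalues as $A$, and an injective $C^1$ map $\psi$ with nonsingular Jacobian on a neighborhood of $\Omega$, such that $\psi(Fx)=\bar B\psi(x)$ whenever $x,Fx\in\Omega$.

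**Fact 1** (Hartman, 1960; see Chicone and Swanson, 2000). A $C^2$ flow is $C^1$-conjugate to its linearization near a hyperbolic sink, and near any hyperbolic equilibrium in the plane.

Let $A$ be Hurwitz, and let $\Omega$ lie in the basin of a hyperbolic sink with Jacobian $B$ and local conjugacy $\psi_{\rm loc}$. Then $\psi=e^{-Bt}\psi_{\rm loc}\circ S^t$ satisfies Assumption 2 for large $t$, as in Lan and Mezić (2013). Thus, *for a stable reference, Assumption 2 holds whenever the system is topologically conjugate to the reference and its equilibrium is hyperbolic.* For saddles of the same index as $A$, it holds on small neighborhoods if $n=2$ or if the saddle is nonresonant (Sternberg, 1958).

**Definition 2.** Let $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ be the real parts of the eigenvalues of $A$ and $B$, so that $a_ib_i>0$. The *matching exponent* is

$$
\theta=\theta(A,B)=\min_{1\le i\le n}\min\Big\{\frac{a_i}{b_i},\frac{b_i}{a_i}\Big\}\in(0,1].
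$$

We let $\nu+1$ be the size of the largest complex Jordan block of $A$ or $B$.

**Fact 2** (Wendland, 2005, Theorem 3.14). There are $\ell_0$ and $C$, depending only on $\mathcal X$ and $s$, with the following property. Suppose every point of $\mathcal X$ is within $\ell\le\ell_0$ of some $x_0^{(i)}$. Then each $x\in\mathcal X$ has weights $u_i(x)$ such that $\sum_i|u_i(x)|\le2$, $u_i(x)=0$ for $|x-x_0^{(i)}|>C\ell$, and $\sum_iu_i(x)p(x_0^{(i)})=p(x)$ for every polynomial $p$ of degree less than $s$.

## 3. Proposed Approach

### 3.1. Surrogate Orbits and the Choice of Loss

Cover $\mathcal X$ by $O(\ell^{-n})$ balls of radius $\ell/2$ centered in $\mathcal X$. By convexity, each has probability at least $c\ell^n$. A union bound shows that, for $\ell=C(\log(M/\delta)/M)^{1/n}$, every point of $\mathcal X$ is within $\ell$ of an initial state with confidence $1-\delta$. We assume $\ell$ is small and work on this event. Off the event, the learner returns the identity.

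Fix an $\ell^s$-net of $\mathcal X$ with $O(\ell^{-sn})$ points, and let $x'$ be the net point nearest to $x$. Define $\hat F_k(x)$ as the projection of $\sum_iu_i(x')x_k^{(i)}$ onto $\Omega$. The weights are found by linear programming. Fact 2 and Taylor's theorem give, for a known $C_0$,

$$
\max_{0\le k\le P}\ \sup_{\mathcal X}|\hat F_k-F^k|\le\eta:=C_0\Big(\frac{\log(M/\delta)}{M}\Big)^{s/n}. \tag{2}
$$

Replacing $F^k$ by $\hat F_k$ changes $R(h)^{1/2}$ by at most $(1+\|\bar A\|)\operatorname{Lip}(h)\,\eta$. If $\rho$ is known, one can minimize the surrogate value of $R^{1/2}$ plus this margin over the polynomial class in (1). For any system and any $A$, this gives

$$R^{1/2}\le\epsilon_d+2(1+\|\bar A\|)\operatorname{Lip}(h_\circ)\,\eta,$$

where $h_\circ$ is the best map in that class. So the sampling terms in (1) are easy to improve. The harder questions are which maps to use and which loss to control. In the next two examples, $\mathcal X=[-1,1]^2$, $\rho$ is uniform, $P=1$ and $\bar A=\frac12I$.

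**Example 1 (the barrier estimator has an error floor).** Let $F=-\frac12I$. This is the sampling map of a stable focus, so there is no bifurcation, and $\theta=1$.

The barrier of Tang (2023) requires $Dh+Dh^\top\succ I$ at every initial state. Fix $d\ge1$ and $\beta>0$. Comparison with the identity, whose barrier is zero, bounds the coefficients of the minimizer $h$ independently of $M$ and of the barrier weight. Once the sample is dense enough, we therefore have $Dh+Dh^\top\succeq I/2$ throughout $\mathcal X$. This gives $\langle h(x)-h(x'),x-x'\rangle\ge|x-x'|^2/4$, and so

$$
\langle E_1(-x)-E_1(x),x\rangle=\langle h(\tfrac x2)-h(-\tfrac x2),x\rangle+\tfrac12\langle h(x)-h(-x),x\rangle\ge\tfrac12|x|^2 .
$$

Hence $R(h)\ge\mathbb E|x|^2/16=1/24$ for large $M$, whatever the hyperparameters.

**Example 2 (the mean-square loss can miss a bifurcation).** Let $F=\operatorname{diag}(2,\frac12)$, a saddle, and let $\Omega=[-2,2]\times[-1,1]$. The map

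$$h_r(x)=\sqrt2\,\big(x_1\max\{1,x_2^2/r^2\},\ (1+4/r^2)x_2\big)$$

is expanding. Its residual vanishes for $|x_2|\ge2r$ and is bounded elsewhere, uniformly in $r$. Thus $R(h_r)=O(r)$, although the reference is a sink. This is why we control $L$.

### 3.2. Matching Two Linear Systems

Call a hyperbolic matrix *standard* if it is block diagonal with real Jordan blocks written as $b(I+N)$, $N=W+J/2$. Here $b\ne0$, $W$ is skew-symmetric, $J$ is the nilpotent shift, and $WJ=JW$. Every hyperbolic matrix is similar to a standard one, by rescaling a real Jordan basis.

Let $B$ be standard, with as many stable eigenvalues as $A$. Fix $K\ge1$ and $0<\eta<1/e$, and put $\lambda=\log^\nu(1/\eta)$. We construct an approximate conjugacy from $B$ to $A$ on $\mathbb B_K$.

*Removing rotation and shear.* On one block, write $t^N=e^{N\log t}$ and define

$$V(w)=\max\{|w|,\eta\}^N\,w .$$

We have $\frac12|z|^2\le\langle(I+N)z,z\rangle\le\frac32|z|^2$. Hence for $z\neq0$, the function $\sigma\mapsto\log|e^{-\sigma(I+N)}z|$ has derivative in $[-\frac32,-\frac12]$, and there is a unique $t(z)>0$ with $|t(z)^{-(I+N)}z|=1$. With $t(0)=0$, it follows that $V$ is a homeomorphism with inverse

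$$V^{-1}(z)=\max\{t(z),\eta\}^{-N}z.$$

The same derivative bounds show that $V$ and $V^{-1}$ map $\mathbb B_r$ into $\mathbb B_{r^2}$ for $r\ge1$.

On $\mathbb B_\eta$, $V$ is the linear map $\eta^N$. For $w=tu$ with $|u|=1$ and $t>\eta$,

$$
DV(w)=t^N(I+Nuu^\top),\qquad (I+Nuu^\top)^{-1}=I-\frac{Nuu^\top}{1+u^\top Nu},
$$

and the denominator is at least $1/2$. Also $\|t^{\pm N}\|\le C(1+|\log t|)^\nu$. Thus, on balls of radius $O(1/\eta)$, both $V$ and $V^{-1}$ change distances by a factor of at most $C\lambda$ in either direction.

Finally, $V(e^{b\tau}w)=e^{b\tau(I+N)}V(w)$ when $|w|$ and $e^{b\tau}|w|$ are both at least $\eta$. Otherwise both sides are $O(\eta\lambda)$.

Apply $V$ to each block of $B$, after a permutation of coordinates, to obtain $V_B$. Define $V_A$ likewise, followed by the change of basis from the standard form of $A$. With $D_B=\operatorname{diag}(e^{b_i\tau})$ and $D_A=\operatorname{diag}(e^{a_i\tau})$, we get

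$$
V_B\circ D_B=\bar BV_B+O(\eta\lambda),\qquad V_A\circ D_A=\bar AV_A+O(\eta\lambda). \tag{3}
$$

*Changing the rates.* Let $\gamma_i=a_i/b_i$. Define $G$ coordinatewise by

$$
G_i(w)=\begin{cases}w\max\{|w|,\eta\}^{\gamma_i-1},&\gamma_i\le1,\\[2pt] w\max\{\eta^{-1/\gamma_i}|w|,1\}^{\gamma_i-1},&\gamma_i>1.\end{cases}
$$

On a fixed bounded interval, the slope of $G_i$ lies between $c$ and $C\eta^{\theta-1}$. We have $G_i(e^{b_i\tau}w)=e^{a_i\tau}G_i(w)$ unless one of the two arguments lies in the interval where $G_i$ has been truncated. In that case both sides are $O(\eta^{\min\{\gamma_i,1/\gamma_i\}})$. Hence

$$
G\circ D_B=D_AG+O(\eta^\theta). \tag{4}
$$

*Composing.* Let $\Phi_0=V_A\circ G\circ V_B^{-1}$. On $\mathbb B_K$ it multiplies distances by a factor between $c\lambda^{-2}$ and $C\eta^{\theta-1}\lambda^2$. For $z\in\mathbb B_K$ and $w=V_B^{-1}(z)$, (3) and (4) give successively

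$$
\begin{aligned}
V_B^{-1}(\bar Bz)&=D_Bw+O(\eta\lambda^2),\\
G(V_B^{-1}(\bar Bz))&=D_AG(w)+O(\eta^\theta\lambda^2),\\
\Phi_0(\bar Bz)&=\bar A\Phi_0(z)+O(\eta^\theta\lambda^3).
\end{aligned}
$$

Taking $\Phi=C\lambda^2\Phi_0$ proves the following.

**Lemma 1.** *There are an explicit map $\Phi$ and a number $\Lambda=C\eta^{\theta-1}\log^{5\nu}(1/\eta)$ such that, for $z,z'\in\mathbb B_K$,*

$$
|z-z'|\le|\Phi(z)-\Phi(z')|\le\Lambda|z-z'|,\qquad|\Phi(\bar Bz)-\bar A\Phi(z)|\le\Lambda\eta .
$$

*The constant $C$ is computable from $A,B,\tau,K$. It is locally bounded as $B$ varies among standard matrices with a fixed block structure.*

### 3.3. Convex Formulation

We learn a well-conditioned linearization by convex programming and compose it with $\Phi$.

Call a polynomial map $p$ with rational coefficients a *chart* if $p/2$ is expanding on $\Omega$. Fix an enumeration of the charts. It does not depend on the data, and it can be generated effectively when $\Omega$ is, for example, a rational polytope.

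A *candidate* is a pair $(p,B')$ of the following kind. The chart $p$ is among the first $M$. The matrix $B'$ is standard, has as many stable eigenvalues as $A$, and its eigenvalues have real and imaginary parts in $\eta\mathbb Z\cap[-1/\eta,1/\eta]$.

Let $\mathcal Y$ be the finite set of values of $\hat F_0,\dots,\hat F_P$. For each candidate, solve the second-order cone program

$$
\begin{aligned}
v_*=\min_{q:\mathcal Y\to\mathbb R^n}\ &\max_{1\le k\le P,\ x\in\mathcal X}\big|(p+q)(\hat F_kx)-\bar B'(p+q)(\hat F_{k-1}x)\big|\\
\text{subject to }\ &|q_j(y)|\le1,\quad|q_j(y)-q_j(y')|\le|y-y'|/n
\end{aligned} \tag{5}
$$

for all $y,y'\in\mathcal Y$ and $1\le j\le n$. The maximum has finitely many distinct terms. For fixed $n,s,P$, both the number and the size of these programs are polynomial in $M$.

Extend the solution by McShane's formula $q_j(x)=\min_{y\in\mathcal Y}\{q_j(y)+|x-y|/n\}$. Then $q$ is $1$-Lipschitz, so $p+q$ is expanding on all of $\Omega$. Its norm and its Lipschitz constant are bounded by a number $K_p\ge1$ that depends only on $p$ and $\Omega$.

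Apply Lemma 1 to $B'$ with $K=(1+\|\bar B'\|)K_p$. The candidate's map and *score* are

$$
h=\Phi\circ(p+q),\qquad \Lambda\,\big(v_*+(K+1)\eta\big). \tag{6}
$$

The learner returns the map $\hat h$ of least score, together with that score $\hat L$.

### 3.4. Generalization Loss

We first show that every score is a valid bound. The map $h$ in (6) is Lipschitz and expanding. Put $z_k=(p+q)(F^kx)$ for $x\in\mathcal X$. By (2) and (5), $|z_k-\bar B'z_{k-1}|\le v_*+K\eta$. Lemma 1 then gives

$$
|\Phi(z_k)-\bar A\Phi(z_{k-1})|\le|\Phi(z_k)-\Phi(\bar B'z_{k-1})|+\Lambda\eta\le\Lambda\big(v_*+(K+1)\eta\big).
$$

This holds for all candidates on the single event (2), so $L(\hat h)\le\hat L$.

Next we exhibit a good candidate under Assumption 2. The map $\psi$ is bi-Lipschitz on $\Omega$. After a linear change of its range, $B$ is standard and $\psi/3$ is expanding. By polynomial approximation in $C^1$, there is a rational polynomial map $p$ with

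$$|\psi_j-p_j|\le1,\qquad|\nabla(\psi_j-p_j)|\le1/n\quad\text{on }\Omega .$$

Since $\Omega$ is convex, $p$ is a chart and $q=\psi-p$ is feasible in (5). For large $M$, this fixed $p$ is among the first $M$ charts.

For small $\eta$, the grid contains a matrix $B'$ with the block structure of $B$ and $\|B'-B\|\le C\eta$. The identity $\psi\circ F=\bar B\psi$ and (2) give $v_*\le C\eta$ for $(p,B')$. Moreover $|\theta(A,B')-\theta(A,B)|\le C\eta$, so $\eta^{\theta(A,B')}\le C\eta^\theta$. The score of this candidate is therefore at most $C\eta^\theta\log^{5\nu}(1/\eta)$. We have proved the main result.

**Theorem 1.** *Let Assumption 1 hold and let $\log(M/\delta)/M$ be sufficiently small. With confidence $1-\delta$, the learned map $\hat h$ is an expanding bi-Lipschitz homeomorphism onto its image, and*

$$R(\hat h)\le L(\hat h)^2\le\hat L^2 .$$

*If Assumption 2 also holds, then on the same event*

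$$
\boxed{\ \hat L\le C\Big(\frac{\log(M/\delta)}{M}\Big)^{s\theta/n}\log^{5\nu}M .\ } \tag{7}
$$

*Given the constants of Assumption 1, the constant $C$ and the required sample size depend on the system only through $B$ and the chart $p$. The learner does not need to know $B$, $p$ or $\theta$.*

In Example 1, this replaces the floor $1/24$ by $C(\log(M/\delta)/M)^s$.

We now turn to the consequences of a small residual. Let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of $A$, and set

$$
\Gamma_-=\sum_{k\ge0}\|\bar A^k\Pi_-\|,\qquad\Gamma_+=\sum_{k\ge1}\|\bar A^{-k}\Pi_+\|,\qquad\Gamma=\Gamma_-+\Gamma_+ .
$$

For $h\in\mathcal H$, iterate $h(Fx)=\bar Ah(x)+E_1(x)$ and use that $h$ is bounded. This gives the usual shadowing estimates

$$
\begin{aligned}
|\Pi_+h(x)|&\le\Gamma_+L(h)&&\text{if the forward $F$-orbit of $x$ lies in }\mathcal X,\\
|\Pi_-h(x)|&\le\Gamma_-L(h)&&\text{if the backward $F$-orbit of $x$ lies in }\mathcal X.
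\end{aligned} \tag{8}
$$

Hence $|h|\le\Gamma L(h)$ on the maximal invariant set $\mathcal I=\bigcap_{k\in\mathbb Z}F^k(\mathcal X)$. Since $h$ is expanding, $\operatorname{diam}\mathcal I\le2\Gamma L(h)$.

Suppose next that the interior of $\mathcal X$ contains a hyperbolic equilibrium with more stable directions than $A$. Embed a small sphere of codimension one in its local stable manifold. The Borsuk–Ulam theorem states that a continuous odd map from the sphere of a vector space to a space of smaller dimension has a zero. So $\Pi_-h$ agrees at two antipodal points of our sphere. By (8), these points are within $2\Gamma L(h)$ of each other, which bounds $L(h)$ below. Excess unstable directions are treated in the same way.

**Theorem 2.** *Every $h\in\mathcal H$ satisfies $L(h)\ge\operatorname{diam}(\mathcal I)/(2\Gamma)$. If the interior of $\mathcal X$ contains a hyperbolic equilibrium whose stable dimension differs from that of $A$, then $\inf_{\mathcal H}L>0$.*

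Now let $A$ be Hurwitz and let $\mathcal X=\Omega$ be forward invariant under the flow. If $\mathcal I$ is a single point, then it is an equilibrium that attracts $\mathcal X$. If this equilibrium is hyperbolic, it must be a sink, because the stable manifold of a saddle has measure zero. Assumption 2 then holds. If $\mathcal I$ is larger, Theorem 2 applies.

Also, summing the residuals gives $|\hat h(F^kx)-\bar A^k\hat h(x)|\le\Gamma\hat L$ for every $k\ge0$. Together with the expanding property, these observations yield the following.

**Corollary 1.** *In this setting, suppose that Assumption 1 holds and all equilibria in $\mathcal X$ are hyperbolic. For large $M$, with confidence $1-\delta$, we have $\hat L\le1/\log M$ if and only if $\mathcal X$ lies in the basin of a single sink. Moreover, for all $x\in\mathcal X$ and $k\ge0$, any minimizer $y\in\mathcal X$ of $|\hat h(y)-\bar A^k\hat h(x)|$ satisfies $|y-F^kx|\le2\Gamma\hat L$.*

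### 3.5. Optimality of the Exponent

Fix any hyperbolic $B$ with as many stable eigenvalues as $A$. Suppose that $0$ is interior to $\mathcal X$ and that $\bar B^k\mathcal X\subseteq\Omega$ for $0\le k\le P$.

Let $\mathcal F_\kappa$ consist of the systems obtained from $\dot z=Bz$ by a smooth change of coordinates $x=\phi(z)$, where $\phi-\mathrm{id}$ is supported in the interior of $\mathcal X$ and has $C^s$ norm at most $\kappa$. Their sampling maps are $\phi\circ\bar B\circ\phi^{-1}$. For small $\kappa$, they satisfy Assumptions 1 and 2 with common constants and a common linear chart. Thus (7) holds uniformly on $\mathcal F_\kappa$. We show that its exponent cannot be improved on this class, even if $B$ is known.

*A random system.* Fix $\xi\in(0,1)$ and an integer $m>1+1/\xi$. In this subsection, put

$$\ell=M^{-(1+\xi)/n},\qquad\zeta=\ell^{s+\xi},\qquad Q=m(P+1),$$

and take $M$ large. Choose a fixed $r>0$ so small that two conditions hold:

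- $e^{Bt}\mathbb B_r$ is interior to $\mathcal X$ for $|t|\le(Q+1)\tau$;
- stable vectors of $B$ in $\mathbb B_r$ stay in $\mathcal X$ in forward time, and unstable ones stay in $\mathcal X$ in backward time.

Define

$$
\mathcal K_0=\{e^{Bt}u:|u|=r,\ 0\le t\le\tau\},\qquad\mathcal K=\{e^{Bt}u:|u|=r,\ 0\le t\le(Q+1)\tau\}.
$$

Let $z_0=0$, and let $z_1,z_2,\dots$ be a maximal $\ell$-separated subset of $\mathcal K$. Take a smooth function $\chi$ equal to $1$ on $\mathbb B_3$ and supported in $\mathbb B_4$. Set

$$
\phi_\sigma(x)=x+\sum_{j\ge0}\sigma_j\,\chi\Big(\frac{x-z_j}{\ell}\Big),\qquad F_\sigma=\phi_\sigma\circ\bar B\circ\phi_\sigma^{-1},
$$

where the $\sigma_j$ are independent and uniform on $[-\zeta,\zeta]^n$. The supports have bounded overlap. Hence $\phi_\sigma$ moves points by $O(\zeta)=o(\ell)$, and $\|\phi_\sigma-\mathrm{id}\|_{C^s}=O(\ell^\xi)$. All these systems belong to $\mathcal F_\kappa$.

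*Hidden bumps.* Call $z_j$ *hidden* if $|z_j-\bar B^kx_0^{(i)}|>5\ell$ for all $i$ and all $0\le k\le P$. This depends only on the initial states. The points $\bar B^k\phi_\sigma^{-1}(x_0^{(i)})$ are within $O(\zeta)$ of $\bar B^kx_0^{(i)}$, so they avoid the supports of the hidden bumps. Consequently, the data do not depend on the hidden coefficients.

A given center is hidden with probability at least $1-CM\ell^n=1-o(1)$. We claim that the following event also has probability $1-o(1)$:

> $(\mathcal E)$ The center $z_0$ is hidden, and every $y\in\mathcal K_0$ has an iterate $\bar B^ty$, $1\le t\le Q$, within $\ell$ of a hidden center.

Suppose the second condition fails at $y$. Then each point $\bar B^{j(P+1)}y$, $1\le j\le m$, is within $6\ell$ of some $\bar B^kx_0^{(i)}$ with $0\le k\le P$. Hence there are distinct integers $t_1,\dots,t_m\in[1,Q]$ and initial states with

$$x_0^{(i_j)}=\bar B^{t_j}y+O(\ell).$$

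By hyperbolicity, the points $\bar B^{t_j}y$ are at mutual distance at least $c$, so the indices $i_j$ are distinct. Given the $t_j$ and $x_0^{(i_1)}$, the other $m-1$ states are confined to balls of radius $O(\ell)$. A union bound gives probability at most

$$CM^m\ell^{n(m-1)}=CM^{1-\xi(m-1)}=o(1),$$

which proves the claim.

*A successful learner has small oscillation.* Condition on initial states in $\mathcal E$, on the coefficients that are not hidden, and on any randomness of the learner. Its output $h\in\mathcal H$ is now fixed, while the hidden coefficients remain independent and uniform. Call $\sigma$ *good* if $L(h)\le\epsilon$ for the system $F_\sigma$. Suppose that $\sigma$ is good with conditional probability greater than $3/4$. We will bound $\epsilon$ from below.

Fix a hidden $z_j$. By Fubini's theorem, we can freeze the other coefficients so that the good values of $\sigma_j$ form a set $\mathcal G$ of relative volume greater than $3/4$. If $|w|\le\zeta/(2n)$, then $\mathcal G$ and $\mathcal G+w$ lie in a box of relative volume at most $e^{1/4}<3/2$, so they intersect. Thus $w=v'-v$ for some $v,v'\in\mathcal G$. Write $F_v$ and $F_{v'}$ for the corresponding maps. Both are good, so

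$$|h(F_{v'}x)-h(F_vx)|\le2\epsilon\qquad(x\in\mathcal X).$$

Apply this at $x=F_v^{-1}(y)$, in two cases.

- If $j\ge1$ and $|y-z_j|\le2\ell$, then $x\in\mathcal X$ is at distance at least $c$ from $z_j$. Bump $j$ acts only through the outer factor $\phi_\sigma$, at a point where $\chi=1$. Hence $F_{v'}x=y+w$.
- If $j=0$ and $|y|\le c\ell$, then $F_vx=\bar B(x-v)+v$, and likewise for $v'$. Hence $F_{v'}x=y+(I-\bar B)w$.

Since $I-\bar B$ is invertible, in both cases

$$
|h(y')-h(y)|\le2\epsilon\quad\text{whenever }|y'-y|\le c\zeta. \tag{9}
$$

Now fix one good $\sigma$ and put $g=h\circ\phi_\sigma$. On $\mathcal X$,

$$
|g(\bar Bz)-\bar Ag(z)|\le\epsilon,\qquad|g(z)-g(z')|\ge\tfrac12|z-z'|. \tag{10}
$$

A bounded number of applications of (9) near the origin gives

$$
|g(z)-g(z')|\le C\epsilon\qquad(z,z'\in\mathbb B_\zeta). \tag{11}
$$

Let $y,y'\in\mathcal K_0$ satisfy $|y-y'|\le\zeta$, and take $t$ from $\mathcal E$. In the same way, (9) gives $|g(\bar B^ty)-g(\bar B^ty')|\le C\epsilon$. Since $t\le Q$, (10) then gives $|g(y)-g(y')|\le C\epsilon$.

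For $|u|=r$, split the orbit arc from $u$ to $\bar Bu$ into $O(1/\zeta)$ such steps. This yields $|g(\bar Bu)-g(u)|\le C\epsilon/\zeta$. By (10) and the invertibility of $\bar A-I$,

$$
|g(u)|\le C\epsilon/\zeta\qquad(|u|=r). \tag{12}
$$

*The topological obstruction.* Let $n_-$ be the number of stable eigenvalues and fix $i\le n_-$. For $u$ in the stable subspace of $B$ with $|u|=r$, define the continuous odd map

$$\Delta(u)=\Pi_-\big(g(u)-g(-u)\big).$$

The argument for (8) shows that $\Pi_+g=O(\epsilon)$ along the forward orbits of $\pm u$. Iterating (10) in the stable component therefore gives, uniformly over integers $T\ge0$,

$$
g(\bar B^Tu)-g(-\bar B^Tu)=\bar A^T\Delta(u)+O(\epsilon). \tag{13}
$$

We apply Borsuk–Ulam twice.

First, restrict $u$ to the spectral subspace of $B$ with real parts in $[b_i,0)$. Its dimension is at least $n_--i+1$. The spectral subspace of $A$ with real parts in $(a_i,0)$ has dimension at most $n_--i$. So for some $u$, the vector $\Delta(u)$ has components only with real parts at most $a_i$. By (10), (12) and (13), for $T\ge1$,

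$$
cT^{-n}e^{b_iT\tau}\le C\epsilon\big(1+T^ne^{a_iT\tau}/\zeta\big).
$$

Take the least $T$ with $e^{a_iT\tau}\le\zeta$. Then

$$
\epsilon\ge c\,\zeta^{b_i/a_i}\log^{-C}(1/\zeta). \tag{14}
$$

Second, restrict $u$ to the spectral subspace of $B$ with real parts at most $b_i$. Its dimension is at least $i$. The spectral subspace of $A$ with real parts less than $a_i$ has dimension at most $i-1$. So for some $u$, the vector $\Delta(u)$ has components only with real parts in $[a_i,0)$.

By (10), and (13) at $T=0$, we have $|\Delta(u)|\ge r-C\epsilon$. We may assume that this is at least $r/2$, since otherwise $\epsilon\ge c$. Hence $|\bar A^T\Delta(u)|\ge cT^{-n}e^{a_iT\tau}$, while $|\bar B^Tu|\le C_1T^ne^{b_iT\tau}$. Take the least $T\ge1$ with $C_1T^ne^{b_iT\tau}\le\zeta$. By (11), the left side of (13) is then $O(\epsilon)$. Therefore

$$
\epsilon\ge c\,\zeta^{a_i/b_i}\log^{-C}(1/\zeta). \tag{15}
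$$

For $i>n_-$, replace $(A,B)$ by $(-A,-B)$. Along backward orbits in $\mathcal X$, the first inequality of (10) holds for the inverse matrices with $C\epsilon$ in place of $\epsilon$. The bounds (11) and (12) are unchanged. So (14) and (15) hold for every $i$, and

$$\epsilon\ge c\,\zeta^\theta\log^{-C}(1/\zeta).$$

For any smaller $\epsilon$, the conditional probability of $L(h)>\epsilon$ is thus at least $1/4$. The unconditional probability is at least $\mathbb P(\mathcal E)/4\ge1/5$, and some fixed $\sigma$ attains this bound.

*The mean-square loss.* The set $\bar B^{-1}\mathcal K\subseteq\mathcal X$ has positive volume, because $B$ is not skew-symmetric and so its flow crosses the sphere transversally somewhere. Fix $x$ in this set, and let $z_j$ be the center nearest to $\bar Bx$. It is hidden with probability $1-o(1)$. In that case $F_\sigma x=y+\sigma_j$, where neither $y$ nor $h$ depends on $\sigma_j$. With an independent copy $\sigma_j'$, the expanding property gives

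$$
\mathbb E_{\sigma_j}|h(y+\sigma_j)-\bar Ah(x)|^2\ge\tfrac12\mathbb E|h(y+\sigma_j)-h(y+\sigma_j')|^2\ge c\zeta^2 .
$$

Integrating over $x$ yields $\mathbb E R(h)\ge c\zeta^2$.

Since $\zeta=M^{-(1+\xi)(s+\xi)/n}$ and $\xi$ is arbitrary, we reach the following conclusion.

**Theorem 3.** *Let $B$ and $\mathcal F_\kappa$ be as above, and let $\kappa,\xi>0$. For all sufficiently large $M$, every possibly randomized learner with output $\hat h\in\mathcal H$ satisfies*

$$
\sup_{\mathcal F_\kappa}\mathbb P\big\{L(\hat h)\ge M^{-s\theta/n-\xi}\big\}\ge\frac15,\qquad
\sup_{\mathcal F_\kappa}\mathbb E R(\hat h)\ge M^{-2s/n-\xi}.
$$

*Together with Theorem 1, this shows that for small $\kappa$ the minimax worst-case residual on $\mathcal F_\kappa$ is $M^{-s\theta/n+o(1)}$. When $\theta=1$, the minimax mean-square loss is $M^{-2s/n+o(1)}$.*

For the last assertion, take $\delta=M^{-2s/n}$ in Theorem 1 and note that the identity has bounded loss.

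The class $\mathcal F_\kappa$ lets the equilibrium move slightly. If it is known to be at the origin, we omit the bump at $z_0$, and (14) remains valid. The exponent is then still optimal whenever $\theta=\min_ib_i/a_i$, as happens when an eigenvalue of $B$ approaches the imaginary axis.

## 4. Case Study

We evaluate the bounds for the planar system studied numerically by Tang (2023):

$$
\dot x_1=\alpha x_1+x_2+\frac{\sin(2\pi x_1)}{2\pi},\qquad\dot x_2=x_1-x_2 .
$$

The square $\mathcal X=\Omega=[-1,1]^2$ is forward invariant for $\alpha\le-1$. The Jacobian at the origin is symmetric, with eigenvalues

$$b_\pm(\alpha)=\tfrac12\Big(\alpha\pm\sqrt{(\alpha+2)^2+4}\Big).$$

We take $A$ to be the Jacobian at $\alpha=-4$. Its eigenvalues are $-2\pm\sqrt2$ (reported as $-2\pm\sqrt3$ in that paper).

For $-4\le\alpha<-2$, we have $\langle x,f(x)\rangle\le b_+|x|^2$ with $b_+<0$, so Theorem 1 applies with $\nu=0$. Both eigenvalues increase with $\alpha$. The ratio $b_+/b_-$ is largest at $\alpha=-4$, because it is an increasing function of $b_+b_-/(b_++b_-)^2=-(\alpha+2)/\alpha^2$. Hence

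$$\theta=\frac{|b_+(\alpha)|}{2-\sqrt2},\qquad R(\hat h)\le C\Big(\frac{\log(M/\delta)}M\Big)^{s\theta}.$$

At $\alpha=-4,-3,-2.5,-2.1$, the exponent $\theta$ is approximately $1$, $0.652$, $0.374$ and $0.083$. It vanishes linearly at the pitchfork $\alpha=-2$. By Theorem 3, no learner avoids this slowdown of the worst-case residual over all systems with the same Jacobian.

For $-2<\alpha\le-1$, there are equilibria $\pm(u,u)$ with $0<u\le\frac12$ and $\sin(2\pi u)/(2\pi u)=-1-\alpha$. The inequality $\sin t\ge t-t^3/6$ gives $u\ge\sqrt{6(\alpha+2)}/(2\pi)$. By Theorem 2, every expanding map then satisfies

$$
L(h)\ge\big(1-e^{-(2-\sqrt2)\tau}\big)\frac{\sqrt{3(\alpha+2)}}{\pi}.
$$

So $\hat L$ tends to zero before the pitchfork and stays above an explicit positive number after it.

## 5. Conclusion

We have replaced the bound (1) by an explicit rate with no approximation floor, attained by a certified homeomorphism. Its exponent is optimal for the worst-case residual and is determined by the smoothness, the dimension and the two Lyapunov spectra. For a stable reference on a trapping region, the resulting test is consistent for all systems with hyperbolic equilibria.

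Several questions remain open. The rate does not cover nonhyperbolic equilibria or saddles without a $C^1$ linearization. When $\theta<1$, we have only shown that the optimal mean-square exponent lies between $2s\theta/n$ and $2s/n$. Finally, the sample size needed for (7) depends on where a suitable chart appears in the enumeration, and we have not studied the practical cost of the search.

## References

A. Berger and A. Wynne. On the classification of finite-dimensional linear flows. *Journal of Dynamics and Differential Equations*, 32, 2020. arXiv:1806.03385.

A. Berger and A. Wynne. Hölder classifications of finite-dimensional linear flows. Preprint, 2025.

E. M. Bollt, Q. Li, F. Dietrich, and I. Kevrekidis. On matching, and even rectifying, dynamical systems through Koopman operator eigenfunctions. *SIAM Journal on Applied Dynamical Systems*, 17(2):1925–1960, 2018.

C. Chicone and R. Swanson. Linearization via the Lie derivative. *Electronic Journal of Differential Equations*, Monograph 02, 2000.

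P. Dłotko, M. Lipiński, and J. Signerska-Rynkowska. Testing topological conjugacy of time series. arXiv:2301.06753, 2023.

P. Godara, P. S. Tay, and M. G. Mattar. Beyond DSA: Conjugacy-based comparison of dynamical systems. arXiv:2607.04493, 2026.

P. Hartman. On local homeomorphisms of Euclidean spaces. *Boletín de la Sociedad Matemática Mexicana*, 5:220–241, 1960.

Y. Lan and I. Mezić. Linearization in the large of nonlinear systems and Koopman operator spectrum. *Physica D*, 242:42–53, 2013.

Z. Liu, N. Ozay, and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. arXiv:2312.17045, 2023.

S. Sternberg. On the structure of local homeomorphisms of Euclidean $n$-space, II. *American Journal of Mathematics*, 80:623–631, 1958.

W. Tang. Data-driven bifurcation analysis via learning of homeomorphism. arXiv:2312.06634, 2023.

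H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
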